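\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{oss}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Reeb}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\Vor}{Vor}

\title{Certified confidence regions for Reeb graphs\\ using the universal distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the stability theorems and confidence regions of Pegoraro, Conforti and Carri\`ere for Reeb graphs estimated from finite samples. First, their interleaving bounds hold, under the same hypotheses and with the same constants, for the universal distance, the largest stable metric on Reeb graphs. This halves the persistence band for loops, and for Lipschitz filters no estimator has a better leading constant. Second, on a closed connected manifold with known dimension $d$ and a known lower bound on the reach, the covering radius of the sample can be read from its Voronoi cells up to a cubic error. The resulting confidence regions have coverage one, for every sample size and every sampling mechanism. To first order, their radius is the one that knowledge of the covering radius would give. Third, for manifolds and filters of smoothness $\beta\ge2$, we obtain regions with coverage one whose radius, under random sampling, has the minimax order $(\log n/n)^{\beta/d}$. We also prove that their rate-corrected subsampling radii are asymptotically valid.
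\end{abstract}

\section{Introduction}

The Reeb graph of a function $f\colon X\to\R$ is obtained by contracting each component of each level set to a point. In data analysis one observes only a finite sample $S_n\subseteq X$ and the values of $f$ on it. One then needs both an estimate of the Reeb graph $R$ and a statement of how far that estimate can be from $R$.

Pegoraro, Conforti and Carri\`ere \cite{PCCa,PCCb} give such statements in the interleaving distance $d_I$. Their PL--Reeb estimator $\mathcal R_\delta^{S_n,\rho}$ is the Reeb graph of the linear interpolant of $f$ on the graph whose edges are the pairs of sample points at $\rho$-distance at most $2\delta$. Here $\rho$ is the intrinsic metric $d_X$ or the Euclidean metric. Let $\omega_f$ be a modulus of continuity of $f$, and suppose that the $\delta$-balls around the sample cover $X$. In their sharpest form \cite[Theorems 3.2 and 3.3]{PCCb}, the stability theorems state that
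\begin{equation}\label{eq:old}
d_I\bigl(R,\mathcal R_\delta^{S_n,d_X}\bigr)\le\omega_f(\delta),
\qquad
d_I\bigl(R,\mathcal R_\delta^{S_n,\|\cdot\|}\bigr)\le\omega_f\bigl(\tau\arcsin(\delta/\tau)\bigr),
\end{equation}
the second when $X$ has reach at least $\tau>\delta$. Confidence regions follow from probabilistic bounds on the covering radius.

There are three losses in this scheme. The first is in the metric: passing from $d_I$ to the extended-persistence pseudometric $d_\Delta$ costs a factor $2$, and passing to the universal distance $d_U$ costs a factor $5$. Neither factor can be lowered for general pairs of Reeb graphs \cite{Bje,BBF}. The second is in the choice of $\delta$, which either requires a known lower bound on the mass of small balls, or uses subsampling, is valid only asymptotically, and is too large by an unbounded factor. The third is that \eqref{eq:old} stays of first order in $\delta$ however smooth $X$ and $f$ are. We remove the first loss in general, and the other two on closed manifolds, which is the setting of the subsampling results of \cite{PCCa}.

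\paragraph{Contributions.}
Write $h_n$ for the Euclidean covering radius of $S_n$ in $X$.
\begin{itemize}
\item We prove \eqref{eq:old} with $d_U$ in place of $d_I$ and no further hypothesis (Theorems \ref{thm:intrinsic} and \ref{thm:extrinsic}). The bounds therefore hold for every stable distance at once, including $d_\Delta$. For $1$-Lipschitz filters, no estimator has worst-case error below $\delta$ in any of $d_I$, $d_\Delta$, $d_U$, even when $X$ is a known square (Proposition \ref{prop:optimal}).

\item We define a statistic $W$ that depends only on $S_n$ and $d$. On a closed connected $d$-manifold of reach at least $\tau$, we prove (Theorem \ref{thm:voronoi}) that
\[
W\le\tau/4\ \Longrightarrow\ h_n\le W+2W^3/\tau^2,
\qquad
h_n\le\tau/4\ \Longrightarrow\ W\le h_n+h_n^3/\tau^2 .
\]
The first premise can be checked on the data. We obtain a region, built from the data, $d$, $\tau$ and $\omega_f$, that \emph{always} contains $R$. Its radius is at most $\omega_f(h_n+4h_n^3/\tau^2)$ whenever $h_n\le\tau/5$ (Theorem \ref{thm:certified}).

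\item Under smoothness of order $\beta\ge2$, we obtain a region that always contains $R$ and has radius $O(h_n^\beta)$ (Theorem \ref{thm:smooth}). Under random sampling both constructions have the minimax order, even compared with confidence balls required to have only some fixed positive coverage (Theorem \ref{thm:lower}).

\item For continuous positive densities, we prove that the rate-corrected subsampling radii used in the experiments of \cite{PCCa} are asymptotically valid, a question left open there. They are asymptotically twice our radius (Appendix \ref{app}).
\end{itemize}

\paragraph{Related work.}
Confidence sets for the persistence diagram of a Reeb graph go back to \cite{CMO}, and \cite{BBS} gives interleaving bounds for thickenings of possibly noisy samples. The universal distance is due to Bauer, Landi and M\'emoli \cite{BLM}. Bounding it by a subset of a product with connected fibers is a method of Bauer, Bjerkevik and Fluhr \cite{BBF}. The closest result to our Theorem \ref{thm:cover} is the cover criterion for $d_I$ in \cite[Theorem 3.1]{PCCb}, from which we borrow the idea of marking an intermediate height on each edge.

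That Voronoi cells of a dense sample are long in normal directions and thin in tangent directions is classical \cite{AB}. It underlies the detection of undersampling in \cite{DG}, the tangential complex of \cite{BG}, and the boundary detection of \cite{AAL}. Divol \cite{Div} selects a scale from the data by other means, with guarantees that hold with high probability. We have not found in the literature a bound on $h_n$ that is sharp to first order and assumes nothing about the sampling. The polynomial patches of Section \ref{sec:smooth} follow Aamari and Levrard \cite{AL}, who obtain the rate $(\log n/n)^{\beta/d}$, for integer $\beta$, for estimating a manifold in Hausdorff distance. Our deterministic analysis of these patches uses the norming-set argument of scattered data approximation \cite{JSW}.

\paragraph{Outline.}
Section \ref{sec:background} collects the background and two geometric lemmas. Section \ref{sec:cover} bounds $d_U$ in terms of covers, and Section \ref{sec:PL} applies this bound to the PL--Reeb estimators. Section \ref{sec:conf} constructs the confidence regions and determines their size. Appendix \ref{app} compares them with subsampling.

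\section{Background}\label{sec:background}

Throughout, $X\subset\R^m$ is compact, and the intrinsic distance $d_X$, the infimum of the lengths of paths in $X$, is finite. In particular $X$ is connected. Topological terms refer to the Euclidean topology, and balls are closed unless stated otherwise. By the Arzel\`a--Ascoli theorem, minimizing geodesics exist and the sets $\{(x,y):d_X(x,y)\le r\}$ are compact.

The pair $(X,f)$ is a constructible $\R$-space in the sense of \cite{dSMP}. The function $\omega_f$ is non-decreasing and satisfies $|f(x)-f(y)|\le\omega_f(d_X(x,y))$. This is the setting of \cite{PCCa}.

\subsection{Reeb graphs and their distances}

The Reeb graph $R=\Reeb(X,f)$ is the quotient of $X$ by the path components of the level sets of $f$. It is a finite graph with an induced height function $\bar f$.

For an open interval $I$, let $I^\eps$ be its $\eps$-neighborhood. An $\eps$-interleaving between $\Reeb(X,f)$ and $\Reeb(Y,g)$ consists of maps
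\[
\pi_0f^{-1}(I)\to\pi_0g^{-1}(I^\eps),\qquad \pi_0g^{-1}(I)\to\pi_0f^{-1}(I^\eps),
\]
natural in $I$, whose composites are induced by $I\subseteq I^{2\eps}$. The infimum of such $\eps$ is $d_I$ \cite{dSMP}. The pseudometric $d_\Delta$ is the largest of the bottleneck distances between the parts $\Ord_0$, $\Ext_0$, $\Rel_1$, $\Ext_1$ of the extended-persistence diagrams of the two graphs.

Call a continuous surjection between compact Hausdorff spaces \emph{monotone} if its fibers are connected. The preimage of a closed connected set under such a map is connected, because a partition of it into two closed sets would descend to the image. Hence composites of monotone maps are monotone. Reeb quotient maps are monotone.

\begin{definition}[\cite{BLM}]
The \emph{universal distance} between connected Reeb graphs $(R,\bar f)$ and $(R',\bar g)$ is
\[
d_U(R,R')\coloneqq\inf\|\bar f\circ p-\bar g\circ p'\|_\infty,
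\]
the infimum being over compact polyhedra $K$ and monotone PL maps $p\colon K\to R$ and $p'\colon K\to R'$.
\end{definition}

A distance is \emph{stable} if, for any two PL functions on a connected compact polyhedron, the distance between their Reeb graphs is at most their uniform distance. The universal distance is the largest stable distance \cite{BLM}. In particular,
\begin{equation}\label{eq:dominates}
d_I\le d_U,\qquad d_\Delta\le d_U.
\end{equation}
Stability of $d_I$ is proved in \cite{dSMP}. Stability of $d_\Delta$ follows from that of extended persistence, since the diagram of the Reeb graph consists of $\Ord_0$, $\Ext_0$, $\Rel_1$ and the part of $\Ext_1$ below the diagonal in the diagram of the function \cite{CO}.

\subsection{Positive reach}

Let $0<\tau\le\rch(X)$ be finite, and set $\psi(t)\coloneqq2\tau\arcsin(t/2\tau)$ for $0\le t<2\tau$. This function is increasing and convex, and $\psi(0)=0$. We use two results of \cite{BLW}.
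\begin{enumerate}
\item[(R1)] If $x,y\in X$ and $\|x-y\|<2\tau$, then $d_X(x,y)\le\psi(\|x-y\|)$.
\item[(R2)] A Euclidean ball of radius less than $\tau$ that contains $x,y\in X$ contains every minimizing geodesic of $X$ between them.
\end{enumerate}
The next lemma is a form of the reverse triangle inequality of spindle convexity \cite{BLNP}.

\begin{lem}[Superadditivity along geodesics]\label{lem:super}
Let $x,y\in X$ with $\|x-y\|<2\tau$, and let $z$ lie on a minimizing geodesic from $x$ to $y$. Then
\[
\psi(\|x-z\|)+\psi(\|z-y\|)\le\psi(\|x-y\|).
\]
\end{lem}

\begin{proof}
Put $c=\|x-y\|$. By (R2), $z$ lies in the ball with diameter $[x,y]$. If $z\in[x,y]$, the claim follows from the convexity of $\psi$. Otherwise the triangle $xzy$ has a circumradius $a$, and its angle at $z$ is $\pi-\arcsin(c/2a)\ge\pi/2$.

Suppose that $a<a'<\tau$. Take the ball of radius $a'$ with $x,y$ on its boundary, centered in the plane of the triangle on the side of the line $xy$ opposite to $z$. By (R2) it contains $z$. The angle at $z$ is then at least $\pi-\arcsin(c/2a')$, a contradiction. Hence $\lambda\coloneqq a/\tau\ge1$.

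Let $\alpha,\alpha'$ be the other two angles. Then $\alpha+\alpha'\le\pi/2$, and the sides have lengths $2a\sin\alpha$, $2a\sin\alpha'$ and $c=2a\sin(\alpha+\alpha')$. On $[0,\alpha+\alpha']$ the increasing function $G(t)=\arcsin(\lambda\sin t)$ satisfies
\[
G'(t)^2=1+\frac{\lambda^2-1}{1-\lambda^2\sin^2t},
\]
so it is convex. Since $G(0)=0$, we get $G(\alpha)+G(\alpha')\le G(\alpha+\alpha')$, which is the claim.
\end{proof}

For $1\le d<m$, let $\mathcal M_d(\tau)$ be the class of compact connected $d$-dimensional $C^1$ submanifolds of $\R^m$ without boundary and with reach at least $\tau$. We write $T_x$ and $N_x$ for the tangent and normal spaces, and $\pi_T$ for the orthogonal projection onto a subspace $T$. By Federer's criterion \cite[Theorem 4.18]{Fed}, a closed submanifold $X$ has reach at least $\tau$ if and only if
\begin{equation}\label{eq:federer}
\|\pi_{N_x}(y-x)\|\le\frac{\|y-x\|^2}{2\tau}\qquad\text{for all }x,y\in X.
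\end{equation}
We need the following standard consequence.

\begin{lem}[Lifting tangent vectors]\label{lem:lift}
Let $X\in\mathcal M_d(\tau)$, $x\in X$, and $u\in T_x$ with $\|u\|<\tau$. There is $\nu\in N_x$ such that $x+u+\nu\in X$ and $\|\nu\|\le\tau-\sqrt{\tau^2-\|u\|^2}\le\|u\|$.
\end{lem}

\begin{proof}
Take $x=0$ and write $y=y^\top+y^\perp\in T_x\oplus N_x$. On the open subset $U=\{\|y^\top\|<\tau,\ \|y^\perp\|<\tau\}$ of $X$, inequality \eqref{eq:federer} reads $\|y^\perp\|\le\tau-\sqrt{\tau^2-\|y^\top\|^2}$. Thus $y\mapsto y^\top$ is a proper map from $U$ to the open $\tau$-ball of $T_x$. The only preimage of $0$ is $x$, where the map is a local diffeomorphism. Its degree modulo $2$ is therefore $1$, so it is surjective.
\end{proof}

\section{Bounding the universal distance with covers}\label{sec:cover}

We first check that the polyhedron in the definition of $d_U$ can be replaced by any closed relation with connected fibers.

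\begin{lem}[Relations with connected fibers]\label{lem:relation}
Let $g$ be a PL function on a finite graph $\Gamma$. Let $Z\subseteq X\times|\Gamma|$ be a closed set whose two projections are monotone. If $|f(x)-g(y)|\le\mu$ for all $(x,y)\in Z$, then $d_U(R,\Reeb(|\Gamma|,g))\le\mu$.
\end{lem}

\begin{proof}
Put $R'=\Reeb(|\Gamma|,g)$. Composing with the Reeb quotients gives monotone maps $p\colon Z\to R$ and $p'\colon Z\to R'$. In particular $R'$ is connected. Fix $\eps>0$, and triangulate $R$ and $R'$ so that the heights are affine and vary by at most $\eps$ on each edge. Let $K\subseteq R\times R'$ be the union of the products of two closed simplices that meet $(p,p')(Z)$. The two heights differ by at most $\mu+2\eps$ on $K$.

Let $a\in R$, and let $A$ be the union of the closed simplices containing $a$. The set $C=p'(p^{-1}(A))$ is non-empty and connected. The fiber of $K$ over $a$ is the union of the closed simplices of $R'$ meeting $C$, so it too is non-empty and connected. By symmetry both projections of $K$ are monotone. Now let $\eps\downarrow0$.
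\end{proof}

\begin{thm}[Cover criterion]\label{thm:cover}
Let $Q_1,\dots,Q_n$ be closed subsets covering $X$, let $s_i\in Q_i$, and let $\Gamma$ be a simple graph with vertices $v_1,\dots,v_n$. Suppose that, for some $r,\kappa\ge0$:
\begin{enumerate}
\item[(H1)] every point of $Q_i$ is joined to $s_i$ by a path in $Q_i$ of length at most $r$;
\item[(H2)] if $i\ne j$ and $Q_i\cap Q_j\ne\varnothing$, then $v_iv_j$ is an edge;
\item[(H3)] if $v_iv_j$ is an edge, then $d_X(x,y)\le2\kappa$ for some $x\in Q_i$ and $y\in Q_j$.
\end{enumerate}
Let $g\colon|\Gamma|\to\R$ be affine on edges, with $|g(v_i)-f(s_i)|\le\eps$ for all $i$. Then
\[
d_U\bigl(R,\Reeb(|\Gamma|,g)\bigr)\le\omega_f(r+\kappa)+\eps.
\]
\end{thm}

\begin{proof}
Put $\ell=r+\kappa$ and $\mu=\omega_f(\ell)$. Let $\hat f$ be the function on $|\Gamma|$ that is affine on edges with $\hat f(v_i)=f(s_i)$. Since $\|g-\hat f\|_\infty\le\eps$, it suffices to construct a relation $Z$ as in Lemma \ref{lem:relation} on which $|f(x)-\hat f(y)|\le\mu$.

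\emph{Sets attached to vertices.} Let $V_i$ be the compact set of points at intrinsic distance at most $\kappa$ from some point of $Q_i$. By (H1), each point of $V_i$ is joined to $s_i$ by a path in $V_i$ of length at most $\ell$. Thus $V_i$ is connected and
\begin{equation}\label{eq:vertex}
|f-f(s_i)|\le\mu\quad\text{on }V_i.
\end{equation}
If $v_iv_j$ is an edge, the midpoint of a minimizing geodesic between the points of (H3) lies in $V_i\cap V_j$.

For $x\in X$, let $\Gamma_x$ be the subgraph induced by the vertices $v_i$ with $x\in V_i$. These are the vertices for which $Q_i$ meets the intrinsic ball $B$ of radius $\kappa$ around $x$. The non-empty sets $Q_i\cap B$ form a finite closed cover of the connected set $B$, so their intersection graph is connected. By (H2), $\Gamma_x$ is non-empty and connected.

\emph{Sets attached to edges.} For an edge $e=v_iv_j$, consider all paths in $V_i$ of length at most $\ell$ from $s_i$ to a point of $V_i\cap V_j$. Let $A_{ij}$ be the closure of their union. It is compact and connected, and
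\begin{equation}\label{eq:sandwich}
\varnothing\ne V_i\cap V_j\subseteq A_{ij}\subseteq V_i.
\end{equation}
Define $A_{ji}$ symmetrically. Then $A_{ij}\cup A_{ji}$ is connected. Let $[a,b]$ be its image under $f$.

We claim that $b-a\le2\mu$. Each path used to define $A_{ij}$ or $A_{ji}$ extends to a path between $s_i$ and $s_j$ of length at most $2\ell$. Any two points on such paths therefore lie on a closed curve of length at most $4\ell$. They are within intrinsic distance $\ell$ of the midpoint of the shorter arc between them, so their $f$-values differ by at most $2\mu$. The claim follows by continuity of $f$.

The interval $[b-\mu,a+\mu]$ is thus non-empty. By \eqref{eq:vertex},
\[
b-\mu\le\max\{f(s_i),f(s_j)\},\qquad a+\mu\ge\min\{f(s_i),f(s_j)\},
\]
so this interval meets $\hat f(e)$. We can therefore choose $y_e\in e$ such that
\begin{equation}\label{eq:edge}
|f-\hat f(y_e)|\le\mu\quad\text{on }A_{ij}\cup A_{ji}.
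\end{equation}

\emph{The relation.} Define the closed set
\[
Z\coloneqq\bigcup_i\bigl(V_i\times\{v_i\}\bigr)\ \cup\bigcup_{e=v_iv_j}\Bigl(\bigl(A_{ij}\times[v_i,y_e]\bigr)\cup\bigl(A_{ji}\times[y_e,v_j]\bigr)\Bigr).
\]
If $(x,y)\in A_{ij}\times[v_i,y_e]$, then $\hat f(y)$ lies between $f(s_i)$ and $\hat f(y_e)$. Both are within $\mu$ of $f(x)$, by \eqref{eq:vertex} and \eqref{eq:edge}. Together with \eqref{eq:vertex} over the vertices, this gives $|f(x)-\hat f(y)|\le\mu$ on $Z$.

The fiber over an interior point of $e$ is $A_{ij}$, $A_{ji}$ or their union. The fiber over $v_i$ is the union of $V_i$ and of those $A_{ji}$ for which $y_e=v_i$. All these sets are non-empty and connected by \eqref{eq:sandwich}.

Finally, fix $x\in X$. By the first inclusion in \eqref{eq:sandwich}, the fiber over $x$ contains all of $|\Gamma_x|$. By the second, the rest of the fiber is a union of segments $[v_i,y_e]$ with $v_i\in\Gamma_x$. This fiber is therefore non-empty and connected, and both projections of $Z$ are monotone.
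\end{proof}

\section{PL--Reeb estimators}\label{sec:PL}

Let $S_n=\{s_1,\dots,s_n\}\subseteq X$. We call $\delta$ a \emph{covering radius} for a given metric if each point of $X$ is within distance $\delta$ of some $s_i$.

\subsection{Stability in the universal distance}

\begin{thm}[Intrinsic stability]\label{thm:intrinsic}
If $\delta$ is an intrinsic covering radius, then
\[
d_U\bigl(R,\mathcal R_\delta^{S_n,d_X}\bigr)\le\omega_f(\delta).
\]
\end{thm}

\begin{proof}
Let $Q_i$ be the intrinsic $\delta$-ball around $s_i$. Since geodesics exist, (H1) holds with $r=\delta$, and $Q_i$ meets $Q_j$ exactly when $d_X(s_i,s_j)\le2\delta$. Apply Theorem \ref{thm:cover} with $\kappa=\eps=0$.
\end{proof}

In the Euclidean case we allow some freedom in the edges and heights, which will be needed for points lying off $X$.

\begin{thm}[Extrinsic stability]\label{thm:extrinsic}
If $\delta<\tau\le\rch(X)$ and $\delta$ is a Euclidean covering radius, then
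\[
d_U\bigl(R,\mathcal R_\delta^{S_n,\|\cdot\|}\bigr)\le\omega_f\bigl(\tau\arcsin(\delta/\tau)\bigr).
\]
More generally, allow repetitions among the $s_i$, and let $\delta\le\delta'<\tau$. Let $\Gamma$ be a simple graph on $v_1,\dots,v_n$ such that, for $i\neq j$,
\[
\|s_i-s_j\|\le2\delta\ \Longrightarrow\ v_iv_j\text{ is an edge}\ \Longrightarrow\ \|s_i-s_j\|\le2\delta'.
\]
If $g$ is affine on edges and $|g(v_i)-f(s_i)|\le\eps$ for all $i$, then
\[
d_U\bigl(R,\Reeb(|\Gamma|,g)\bigr)\le\omega_f\bigl(\tau\arcsin(\delta'/\tau)\bigr)+\eps.
\]
\end{thm}

\begin{proof}
We prove the general statement. Set
\[
Q_i=\{x\in X:\|x-s_i\|\le\delta\},\qquad r=\psi(\delta),\qquad\kappa=\tfrac12\psi(2\delta')-\psi(\delta).
\]
Then $\kappa\ge0$ by convexity, and $r+\kappa=\tau\arcsin(\delta'/\tau)$. Condition (H1) follows from (R1) and (R2), and (H2) from the triangle inequality.

For (H3), we need only consider an edge $v_iv_j$ with $Q_i\cap Q_j=\varnothing$. On a minimizing geodesic from $s_i$ to $s_j$, let $x$ be the last point of $Q_i$, and let $y$ be the first point of $Q_j$ after $x$. Then $\|s_i-x\|=\|y-s_j\|=\delta$. Two applications of Lemma \ref{lem:super} give
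\[
\psi(\delta)+\psi(\|x-y\|)+\psi(\delta)\le\psi(\|s_i-s_j\|)\le\psi(2\delta').
\]
By (R1), $d_X(x,y)\le2\kappa$. Theorem \ref{thm:cover} now applies.
\end{proof}

\begin{cor}[Points off the support]\label{cor:noise}
Let $\tau\le\rch(X)$, and let $f$ be the restriction of a $1$-Lipschitz function on $\R^m$. Let $Y\subset\R^m$ be finite, at Hausdorff distance at most $\eps<\tau/4$ from $X$. Then the estimator built from the values of this function on $Y$ satisfies $d_U(R,\mathcal R_{3\eps}^{Y,\|\cdot\|})\le8\eps$.
\end{cor}

\begin{proof}
Let $s_i$ be the point of $X$ nearest to $y_i\in Y$. The graph joining points of $Y$ at distance at most $6\eps$ satisfies the hypotheses of Theorem \ref{thm:extrinsic} with $\delta=2\eps$ and $\delta'=4\eps$. The resulting bound is $\tau\arcsin(4\eps/\tau)+\eps\le(2\pi+1)\eps$.
\end{proof}

\subsection{Optimality among all estimators}

For a $1$-Lipschitz filter on a convex set, both estimators coincide and have error at most $\delta$. Sharpness for the PL--Reeb estimator itself is shown in \cite{PCCb}. The next result applies to every estimator.

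\begin{prop}\label{prop:optimal}
Let $0<t<\delta$. There are a square $X\subset\R^2$, a finite sample with covering radius $\delta$, and two $1$-Lipschitz PL functions $f_\pm$ that agree on the sample, whose Reeb graphs are at distance at least $2t$ in each of $d_I$, $d_\Delta$ and $d_U$. Hence every estimator has error at least $t$ for one of the two functions.
\end{prop}

\begin{proof}
Let $\ell_1$ be the horizontal axis. Let $\ell_2$ be a line through the origin at an angle $\theta\in(0,\pi/4)$ to it, with $t<\delta\cos(\theta/2)$. Write $r_i=\dist(\cdot,\ell_i)$. The set $\Omega=\{r_1+r_2<2t\}$ is an open rectangle of half-width $t/\cos(\theta/2)<\delta$. Choose $D\ge4t$ so that $X=[-D,D]^2$ contains $\overline\Omega$ in its interior. By compactness, some finite subset of $X\setminus\Omega$ has covering radius $\delta$. The functions
\[
f_+=t-r_1,\qquad f_-=\min\{t-r_1,\ r_2-t\}
\]
agree outside $\Omega$.

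For $t-D<a\le t$, the set $\{f_+<a\}$ has two components, one on each side of $\ell_1$. For $a>-t$, the set $\{f_-<a\}=\{r_1>t-a\}\cup\{r_2<t+a\}$ is connected. Indeed, the second set is convex and contains $\ell_2\cap X$, while the first is a union of two convex sets, each containing a corner of $\Omega$ on $\ell_2$.

An $\eps$-interleaving with $\eps<2t$ would factor the bijection of two-element sets $\pi_0\{f_+<t-2\eps\}\to\pi_0\{f_+<t\}$ through the singleton $\pi_0\{f_-<t-\eps\}$. Hence $d_U\ge d_I\ge2t$. Finally, $\Ord_0(f_+)$ contains $(t-D,t)$, at distance $D/2\ge2t$ from the diagonal, whereas all death values in $\Ord_0(f_-)$ are at most $-t$. Hence $d_\Delta\ge2t$.
\end{proof}

\section{Confidence regions based on the universal distance}\label{sec:conf}

By Section \ref{sec:PL}, every confidence ball obtained from \eqref{eq:old} remains valid, with the same center, radius and level, when $d_I$ is replaced by $d_U$. We now show that on closed manifolds the level can be raised to one. In this section $X\in\mathcal M_d(\tau)$, the sample $S_n\subset X$ is any non-empty finite set, and
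\[
h_n\coloneqq\max_{x\in X}\dist(x,S_n).
\]

\subsection{Using Voronoi cells}

For $s\in S_n$, let
\[
\Vor(s)\coloneqq\{v\in\R^m:\|v\|\le\|s+v-s'\|\text{ for all }s'\in S_n\}
\]
be the Voronoi cell of $s$, translated so that $s$ is the origin.

\begin{definition}
For a linear subspace $T$, put $w(s,T)\coloneqq\sup\{\|v\|:v\in\Vor(s)\cap T\}$. The \emph{Voronoi width} of the sample is
\[
W\coloneqq\max_{s\in S_n}\ \inf_{\dim T=d}\ w(s,T)\in(0,+\infty].
\]
\end{definition}

The infimum is over all $d$-planes, so no tangent space has to be known or estimated. The point of the next proof is that the cell always contains a large normal disc. A single small section, in any direction, then forces the cell to be thin along $X$.

\begin{thm}[The sample certifies its covering radius]\label{thm:voronoi}
Let $X\in\mathcal M_d(\tau)$.
\begin{enumerate}
\item If $W<\tau/2$, then $h_n<2\tau$ and
\[
h_n\le\psi(h_n)\le\tau\Bigl(\arcsin\frac{2W}\tau-\arcsin\frac W\tau\Bigr).
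\]
If $W\le\tau/4$, the right-hand side is at most $W+2W^3/\tau^2$.
\item If $h_n\le\tau/4$, then $W\le\max_sw(s,T_s)\le h_n+h_n^3/\tau^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Rescale so that $\tau=1$. For $s\in S_n$, define
\[
\gamma_s(v)\coloneqq\max\Bigl(\{0\}\cup\Bigl\{\frac{2\langle v,s'-s\rangle}{\|s'-s\|^2}:s'\in S_n\setminus\{s\}\Bigr\}\Bigr).
\]
This function is subadditive and positively homogeneous, and $\Vor(s)=\{\gamma_s\le1\}$. By \eqref{eq:federer},
\begin{equation}\label{eq:normal}
\gamma_s(\nu)\le\|\nu\|\qquad\text{for }\nu\in N_s.
\end{equation}

\emph{Part 1.} Fix $\theta\in(0,\pi/6)$ with $W<\sin\theta$. Let $x\in X$ satisfy $\dist(x,S_n)=2\sin(\phi/2)$ for some $\phi\in[0,\pi/2]$. We claim that
\begin{equation}\label{eq:gap}
\sin(\phi+\theta)\le2\sin\theta.
\end{equation}
Let $s$ be a sample point nearest to $x$, so that $v=x-s\in\Vor(s)$. Use $\top$ and $\perp$ for the components in $T_s$ and $N_s$. Since $\|v\|^2=2(1-\cos\phi)$, inequality \eqref{eq:federer} gives
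\[
\|v^\perp\|\le1-\cos\phi,\qquad\|v^\top\|\ge\sin\phi.
\]
Choose a $d$-plane $T$ with $w(s,T)\le\sin\theta$. Then $\gamma_s(u)\ge\|u\|/\sin\theta$ for $u\in T$. Comparing with \eqref{eq:normal} shows that $T\cap N_s=\{0\}$. As $\dim T=d$, there is $u\in T$ with $u^\top=v^\top$. The Cauchy--Schwarz inequality gives $\cos\theta\,\|u^\top\|+\sin\theta\,\|u^\perp\|\le\|u\|$, and therefore
\[
\cot\theta\sin\phi+\|u^\perp\|
\le\frac{\|u\|}{\sin\theta}
\le\gamma_s(v)+\gamma_s(u^\perp-v^\perp)
\le1+\|u^\perp\|+(1-\cos\phi).
\]
Cancelling $\|u^\perp\|$ and multiplying by $\sin\theta$ proves \eqref{eq:gap}.

Since $2\sin\theta<1$, the value $\phi=\pi/2-\theta$ cannot occur. But $X$ is connected and contains $S_n$, so $\dist(\cdot,S_n)$ takes every value in $[0,h_n]$ on $X$. Hence $h_n=2\sin(\phi/2)$ with $\phi=\psi(h_n)<\pi/2-\theta$. Applying \eqref{eq:gap} at a farthest point gives $\psi(h_n)\le\arcsin(2\sin\theta)-\theta$. Now let $\sin\theta\downarrow W$.

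For the last assertion, use $(1-t^2)^{-1/2}\le1+\frac23t^2$ on $[0,\frac12]$. Integration over $[W,2W]$ gives the bound $W+\frac{14}9W^3$.

\emph{Part 2.} Let $u\in\Vor(s)\cap T_s$ with $t=\|u\|<1$, and put $z=s+u$ and $c=\sqrt{1-t^2}$. Let $x$ be a point of $X$ nearest to $z$. Then $z-x\in N_x$, and $e\coloneqq\|z-x\|\le1-c$ by Lemma \ref{lem:lift}. Choose $s'\in S_n$ with $\|x-s'\|\le h_n$. Since $u\in\Vor(s)$, inequality \eqref{eq:federer} at $x$ yields
\[
t^2\le\|z-s'\|^2=e^2+\|x-s'\|^2+2\langle z-x,x-s'\rangle\le e^2+(1+e)h_n^2.
\]
It follows that
\[
h_n^2\ge\frac{2c(1-c)}{2-c}\ge c^2(1-c^2)=t^2(1-t^2),
\]
where the second inequality holds because $2-c(1+c)(2-c)=(1-c)(2-c^2)\ge0$.

For $t=h_n+h_n^3$ with $0<h_n\le\frac14$, however,
\[
t^2(1-t^2)\ge h_n^2(1+2h_n^2)\bigl(1-\tfrac65h_n^2\bigr)>h_n^2.
\]
So $\Vor(s)\cap T_s$ contains no vector of this length. Being convex and containing $0$, it contains no longer vector either.
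\end{proof}

When $W\le\tau/4$, set
\[
\hat\delta\coloneqq W+2W^3/\tau^2,\qquad\hat\eta\coloneqq\tau\arcsin(\hat\delta/\tau),
\]
and define
\[
\mathcal C_n\coloneqq\bigl\{G:d_U\bigl(G,\mathcal R_{\hat\delta}^{S_n,\|\cdot\|}\bigr)\le\omega_f(\hat\eta)\bigr\}.
\]
When $W>\tau/4$, let $\mathcal C_n$ be the set of all Reeb graphs.

\begin{thm}[Confidence region with coverage one]\label{thm:certified}
For every $X\in\mathcal M_d(\tau)$ and every non-empty finite $S_n\subset X$, we have $R\in\mathcal C_n$. If $h_n\le\tau/5$, then $W\le\tau/4$ and
\[
h_n\le\hat\delta\le\hat\eta\le h_n+4h_n^3/\tau^2.
\]
\end{thm}

\begin{proof}
If $W\le\tau/4$, then $h_n\le\hat\delta<\tau$ by Theorem \ref{thm:voronoi}(1), and Theorem \ref{thm:extrinsic} gives $R\in\mathcal C_n$. Otherwise membership is trivial.

Now let $\tau=1$ and $h_n\le\frac15$. By Theorem \ref{thm:voronoi}(2), $W\le h_n+h_n^3\le1.04\,h_n<\frac14$. Hence $\hat\delta\le h_n+3.25\,h_n^3\le1.13\,h_n$. Since $\arcsin t\le t+\frac29t^3$ on $[0,\frac12]$, we obtain $\hat\eta\le h_n+4h_n^3$.
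\end{proof}

By (R1) and Theorem \ref{thm:voronoi}(1), $\hat\delta$ is also an intrinsic covering radius. If intrinsic distances are available, one may thus use the center $\mathcal R_{\hat\delta}^{S_n,d_X}$ and the radius $\omega_f(\hat\delta)$.

\begin{oss}[Computation]
Coverage is preserved if $W$ is replaced by any upper bound. One may therefore choose a single plane $T$ at each sample point, for instance by local PCA. The section $\Vor(s)\cap T$ is a polyhedron in $\R^d$ defined by $n-1$ inequalities, so $w(s,T)$ is computable in polynomial time for fixed $d$. A poor choice of planes can only make the radius larger. If $\|\pi_{N_s}u\|\le\vartheta\|u\|$ on $T$, then $\gamma_s(u^\top)\le\gamma_s(u)+\gamma_s(-u^\perp)$ gives
\[
\frac1{w(s,T)}\ge\frac{\sqrt{1-\vartheta^2}}{w(s,T_s)}-\frac\vartheta\tau.
\]
Uniformly consistent tangent estimates thus give the same radius to first order.
\end{oss}

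\subsection{Using higher smoothness}\label{sec:smooth}

In this subsection $f$ is the last coordinate of $\R^m$. A general smooth filter is reduced to this case by replacing $X$ with the graph of $f$ in $\R^{m+1}$, and each $s_i$ with $(s_i,f(s_i))$. This does not change $R$.

Fix $\beta\ge2$ and $\Lambda>0$, and let $k=\lceil\beta\rceil-1$. A \emph{jet} $J=(T,\varphi)$ consists of a $d$-plane $T$ and a polynomial map $\varphi\colon T\to T^\perp$ of degree at most $k$, with $\varphi(0)=0$ and $\|D\varphi(u)\|\le\Lambda\|u\|$ for $\|u\|\le\tau$. Put
\[
F_J(v)\coloneqq\pi_{T^\perp}v-\varphi(\pi_Tv).
\]
We say that $J$ \emph{fits} a set $A$ at $x$ if $\|F_J(y-x)\|\le\Lambda\|y-x\|^\beta$ for all $y\in A$ with $\|y-x\|\le\tau$.

Let $\mathcal M_d(\tau,\beta,\Lambda)$ consist of those $X\in\mathcal M_d(\tau)$ that are fitted at each $x\in X$ by a jet with plane $T_x$. By Taylor's formula, every closed connected $d$-submanifold of class $C^{k,\beta-k}$ belongs to such a class. By \eqref{eq:federer}, $\mathcal M_d(\tau,2,\frac1{2\tau})=\mathcal M_d(\tau)$.

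For $\delta>0$, set $\sigma(\delta)\coloneqq\Lambda(8k^4\delta)^\beta$. Call $\delta$ \emph{admissible} if
\[
8k^4\delta\le\min\{\tau,1/\Lambda\}\qquad\text{and}\qquad5\sigma(\delta)\le\delta.
\]
All sufficiently small $\delta$ are admissible. At each $s\in S_n$, choose any jet $(T^s,\varphi^s)$ that fits $S_n$. This choice uses only the data, and it is possible for $X\in\mathcal M_d(\tau,\beta,\Lambda)$ because the jets of $X$ qualify. Define the union of patches
\[
\Pi_\delta\coloneqq\bigcup_{s\in S_n}\{s+a+\varphi^s(a):a\in T^s,\ \|a\|\le\delta\}.
\]

\begin{lem}[Accuracy of the patches]\label{lem:patch}
If $X\in\mathcal M_d(\tau,\beta,\Lambda)$ and $\delta\ge h_n$ is admissible, then the Hausdorff distance between $\Pi_\delta$ and $X$ is at most $8\sigma(\delta)$.
\end{lem}

\begin{proof}
Write $r=4k^4\delta$ and $\sigma=\sigma(\delta)=\Lambda(2r)^\beta$. Fix a sample point and move it to the origin. Let $J=(T,\varphi)$ be the jet chosen there, and let $(T_0,\varphi_0)$ be a jet that fits $X$ there, with $T_0$ the tangent space. Let $B$ be the $r$-ball of $T_0$, and set
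\[
G(u)=u+\varphi_0(u),\qquad q=F_J\circ G.
\]
The map $q$ is polynomial of degree at most $k^2$. Since $2\Lambda r\le1$, we have $\|\varphi_0\|\le r/4$ on $B$, and $F_J$ is $2$-Lipschitz on the $2r$-ball of $\R^m$.

Let $X'=\{y\in X:\|y\|\le2r,\ \pi_{T_0}y\in B\}$. For $y\in X'$ and $u=\pi_{T_0}y$, the fitting condition for $X$ gives
\begin{equation}\label{eq:fit}
\|y-G(u)\|\le\sigma,\qquad\|F_J(y)-q(u)\|\le2\sigma.
\end{equation}
By Lemma \ref{lem:lift}, each $u\in B$ is the projection of some $y_u\in X'$ with $\|y_u\|\le2\|u\|$.

We first bound $q$. Since $J$ fits the sample, \eqref{eq:fit} gives $\|q\|\le3\sigma$ on $E=\pi_{T_0}(S_n\cap X')$. Every $u\in B$ is within $2\delta$ of $E$. Indeed, take $u'\in T_0$ with $\|u'\|\le r-\delta$ and $\|u-u'\|\le\delta$. A sample point within $\delta$ of $y_{u'}$ lies in $X'$ and projects within $\delta$ of $u'$.

Kellogg's inequality \cite{Kel} states that, on a ball of radius $r$, the gradient of a real polynomial of degree at most $N$ is bounded by $N^2/r$ times the maximum of its absolute value. Let $m_q=\max_B\|q\|$. Applying this to $\langle q,e\rangle$ for unit vectors $e$ gives $\|Dq\|\le k^4m_q/r=m_q/(4\delta)$ on $B$. Hence $m_q\le3\sigma+m_q/2$, so
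\begin{equation}\label{eq:q}
\max_B\|q\|\le6\sigma,\qquad\|Dq(0)\|\le\frac{3\sigma}{2\delta}\le\frac12.
\end{equation}

If $y\in X$ and $\|y\|\le\delta$, then $\pi_Ty+\varphi(\pi_Ty)$ lies in the patch. Its distance to $y$ is $\|F_J(y)\|\le8\sigma$, by \eqref{eq:fit} and \eqref{eq:q}. Since $\delta\ge h_n$, every point of $X$ is within $8\sigma$ of $\Pi_\delta$.

Conversely, let $a\in T$ with $\|a\|\le\delta$. We have $Dq(0)=\pi_{T^\perp}|_{T_0}$. By \eqref{eq:q}, the map $A=\pi_T|_{T_0}\colon T_0\to T$ is invertible with $\|A^{-1}\|\le2$. The map $u\mapsto A^{-1}(a-\pi_T\varphi_0(u))$ sends $B$ into itself, because $2(\delta+r/4)\le r$. By Brouwer's theorem it has a fixed point $u$, and then $\pi_TG(u)=a$. Thus $G(u)-(a+\varphi(a))=q(u)$, and $a+\varphi(a)$ is within $7\sigma$ of $y_u\in X$.
\end{proof}

Suppose that $W\le\tau/4$ and that $\hat\delta$ is admissible. Put $\hat\sigma=\sigma(\hat\delta)$, choose a finite set $Y\subset\Pi_{\hat\delta}$ within Hausdorff distance $\hat\sigma$ of $\Pi_{\hat\delta}$, and define
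\[
\mathcal C_n^\beta\coloneqq\bigl\{G:d_U\bigl(G,\mathcal R_{27\hat\sigma}^{Y,\|\cdot\|}\bigr)\le72\hat\sigma\bigr\}.
\]
In all other cases, let $\mathcal C_n^\beta$ be the set of all Reeb graphs.

\begin{thm}[Higher-order region with coverage one]\label{thm:smooth}
For every $X\in\mathcal M_d(\tau,\beta,\Lambda)$ and every non-empty finite $S_n\subset X$, we have $R\in\mathcal C_n^\beta$. There is $c>0$, depending only on $\tau,\beta,\Lambda$, such that $\mathcal C_n^\beta$ is a ball of radius at most $72\Lambda(10k^4h_n)^\beta$ whenever $h_n\le c$.
\end{thm}

\begin{proof}
In the non-trivial case, $\hat\delta\ge h_n$ by Theorem \ref{thm:voronoi}. By Lemma \ref{lem:patch}, $Y$ is within Hausdorff distance $\eps=9\hat\sigma$ of $X$. Admissibility gives $\hat\sigma\le\hat\delta/5\le\tau/40$, so $\eps<\tau/4$. Corollary \ref{cor:noise} then gives $R\in\mathcal C_n^\beta$. If $h_n\le\tau/5$, then $W\le\tau/4$ and $\hat\delta\le\frac54h_n$ by Theorem \ref{thm:certified}. The second assertion follows.
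\end{proof}

\subsection{Size of the regions under random sampling}\label{sec:random}

Probability is needed only to describe how large the regions are. Let $S_n$ be an i.i.d.\ sample from a distribution $P$ on $X$ with a continuous density $p$ of minimum $p_{\min}>0$. With $c_d$ the volume of the unit $d$-ball, set
\[
\varrho_n\coloneqq\Bigl(\frac{\log n}{n\,c_d\,p_{\min}}\Bigr)^{1/d}.
\]
The two parts of the next lemma are standard; see \cite{RS,PY} for finer results on covering radii. We include the short proofs.

\begin{lem}\label{lem:random}
\begin{enumerate}
\item Fix $c>0$ and $\lambda<1$. For each $n$, take at least $cn/\log n$ disjoint sets, each of $P$-measure at most $\lambda\log n/n$. The number $K_n$ of these sets that miss $S_n$ tends to infinity in probability.
\item We have $h_n/\varrho_n\to1$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\mathbb EK_n\ge n^{1-\lambda-o(1)}\to\infty$. Since $(1-a-b)^n\le(1-a)^n(1-b)^n$, the events that two of the sets miss $S_n$ are non-positively correlated. So $\operatorname{Var}K_n\le\mathbb EK_n$, and Chebyshev's inequality proves (1).

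Since $X$ is a compact $C^1$ submanifold, $P(B(x,r))=(p(x)+o(1))c_dr^d$ as $r\to0$, uniformly in $x\in X$. Fix $\eps\in(0,1)$, and take an $\eps\varrho_n$-net of $X$ with $O(n)$ points. The ball of radius $(1+\eps)\varrho_n$ around each of them misses $S_n$ with probability at most $n^{-(1+\eps)^d+o(1)}$. Thus $\mathbb P(h_n>(1+2\eps)\varrho_n)\to0$. In the other direction, we can center at least $cn/\log n$ disjoint balls of radius $(1-\eps)\varrho_n$ in the non-empty open set $\{p<(1-\eps)^{-d/2}p_{\min}\}$. For large $n$, part (1) applies to them, so $\mathbb P(h_n<(1-\eps)\varrho_n)\to0$.
\end{proof}

Combining the lemma with Theorems \ref{thm:certified} and \ref{thm:smooth} gives the following.

\begin{cor}\label{cor:rates}
We have $\hat\delta/\varrho_n\to1$ in probability. If $\omega_f(t)=Lt$, the radius of $\mathcal C_n$ is $(1+o_{\mathbb P}(1))L\varrho_n$. In the setting of Theorem \ref{thm:smooth}, the radius of $\mathcal C_n^\beta$ is at most $72\Lambda(11k^4\varrho_n)^\beta$ with probability tending to one.
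\end{cor}

These orders cannot be improved by lowering the confidence level, or by returning to the interleaving distance.

\begin{thm}[Minimax lower bound]\label{thm:lower}
Let $1\le d<m$ and $\beta\ge2$. There are $\tau,\Lambda,p_0,c>0$ such that every sequence of estimators $\widehat R_n$ satisfies
\[
\inf\ \mathbb P\Bigl(d_I(\widehat R_n,R)<c\,(\log n/n)^{\beta/d}\Bigr)\longrightarrow0.
\]
The infimum is over $X\in\mathcal M_d(\tau,\beta,\Lambda)$ with constructible height function and over continuous densities $p\ge p_0$. The same conclusion holds with $\beta=1$ for a suitable fixed smooth $X$ with the uniform distribution, the infimum being over constructible $1$-Lipschitz filters observed on the sample.
\end{thm}

\begin{proof}
Work in the span $\R^d\times\R$ of the last $d+1$ coordinates. Let $X_0$ be a smooth closed convex hypersurface of revolution about the last axis, whose highest points form the disc $\{\|u\|\le2\}\times\{0\}$. Let $P_0$ be uniform on $X_0$. For large $n$, choose $N\asymp n/\log n$ disjoint balls $B_j$ in the unit disc, with centers $u_j$ and a common radius $r$ such that $P_0(B_j)=\log n/(2n)$. Then $r\asymp(\log n/n)^{1/d}$.

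Let $\chi$ be a smooth radial function on $\R^d$ that decreases strictly from $1$ to $0$ as the radius goes from $0$ to $1$, and vanishes beyond. For $\xi\in\{0,1\}^N$, let $\Phi_\xi$ raise each point $(u,0)$ of the top disc to the height
\[
r^\beta\sum_j\xi_j\,\chi\bigl((u-u_j)/r\bigr),
\]
and fix the rest of $X_0$. Put $X_\xi=\Phi_\xi(X_0)$, and let $P_\xi$ be the image of $P_0$. The displayed functions are bounded in $C^2$ and in $C^{k,\beta-k}$, uniformly in $n$ and $\xi$, and they tend to $0$ in $C^1$. Within a fixed distance of each of its points, $X_\xi$ is therefore a graph over its tangent space with uniformly bounded norms. By \eqref{eq:federer} and Taylor's formula, all the $X_\xi$ lie in one class $\mathcal M_d(\tau,\beta,\Lambda)$. Their height functions are constructible, and the densities of the $P_\xi$ are continuous and uniformly bounded below.

Let $R_\xi$ be the Reeb graph of $X_\xi$, and write $|\xi|=\sum_j\xi_j$. For $0\le a<r^\beta$, the set $\{f>a\}\subset X_\xi$ has $|\xi|$ components, and inclusions between these sets induce bijections on components. Let $|\xi|>|\xi'|$. An $\eps$-interleaving with $2\eps<r^\beta$ would factor the bijection from $a=2\eps$ to $a=0$ through a set with $|\xi'|$ elements. Hence $d_I(R_\xi,R_{\xi'})\ge r^\beta/2$. It follows that all the $R_\xi$ at distance less than $r^\beta/4$ from a given graph have the same value of $|\xi|$.

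Draw $\xi$ uniformly, and generate the sample as $\Phi_\xi(U_1),\dots,\Phi_\xi(U_n)$ with $U_i$ i.i.d.\ from $P_0$. Condition on the $U_i$, and on the $\xi_j$ for which $B_j$ contains some $U_i$. This fixes the data, while $|\xi|$ is a constant plus a binomial variable with parameters $K_n$ and $\frac12$, where $K_n$ counts the empty balls. Therefore
\[
2^{-N}\sum_\xi\mathbb P_\xi\bigl(d_I(\widehat R_n,R_\xi)<r^\beta/4\bigr)
\le\mathbb E\Bigl[2^{-K_n}\binom{K_n}{\lfloor K_n/2\rfloor}\Bigr],
\]
which tends to $0$ by Lemma \ref{lem:random}(1).

For $\beta=1$, keep $X_0$ and $P_0$ fixed, and apply the same argument to the filters $f_\xi(x)=\sum_j\xi_j\max\{0,\,r-\|x-(u_j,0)\|\}$.
\end{proof}

\section{Conclusions and future development}

The PL--Reeb estimators satisfy their interleaving bounds in every stable distance, with a leading constant that no estimator improves. On closed connected manifolds their scale can be certified from the sample. This gives regions with coverage one and radius of minimax order, for Lipschitz filters and for each smoothness $\beta\ge2$.

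The certificate takes $d$ and a lower bound on the reach as inputs, and it assumes that the sample lies on $X$. It cannot extend to manifolds with boundary, since a sample of a segment is also a sample of every longer segment. An extension to bounded noise would be useful. The constants in Theorem \ref{thm:smooth} are not optimized, and we have not determined the exact minimax constant under random sampling.

\appendix

\section{Comparison with the subsampling radii of \cite{PCCa}}\label{app}

We keep the setting of Section \ref{sec:random}. Let $b=b_n\to\infty$ with $b=o(n/\log n)$, and fix $\alpha\in(0,1)$. Let $L_b(t)$ be the proportion of the $b$-element subsamples whose Hausdorff distance to $S_n$ exceeds $t$. Following \cite{Fasy}, the regions of \cite{PCCa} use the scale
\[
\delta^{\rm raw}=2\inf\{t:L_b(t)\le\alpha\}.
\]
Two smaller scales are proposed there and supported by simulations:
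\[
\delta^{\log}=\delta^{\rm raw}\,\frac{\varrho_n}{\varrho_b},
\qquad
\delta^{\rm pow}=\delta^{\rm raw}\Bigl(\frac bn\Bigr)^{1/d}=\delta^{\log}\Bigl(\frac{\log b}{\log n}\Bigr)^{1/d}.
\]

\begin{prop}
In probability, $\delta^{\rm raw}/\hat\delta\to\infty$ and $\delta^{\log}/\hat\delta\to2$. In particular, $\delta^{\log}$ is a covering radius with probability tending to one. The statements about $\delta^{\log}$ also hold for $\delta^{\rm pow}$ if $\log b/\log n\to1$, as for the choice $b=\lfloor n/(\log n)^{1.001}\rfloor$ of \cite{PCCa}.
\end{prop}

\begin{proof}
Let $h_b$ be the covering radius in $X$ of the first $b$ sample points, and let $D$ be their Hausdorff distance to $S_n$. Then $h_b-h_n\le D\le h_b$. Since $\varrho_n/\varrho_b\to0$, Lemma \ref{lem:random}(2) gives $D/\varrho_b\to1$ in probability.

By exchangeability, $\mathbb EL_b(t)=\mathbb P(D>t)$. As $0\le L_b\le1$, for every $\eps\in(0,1)$ we get $L_b((1+\eps)\varrho_b)\to0$ and $L_b((1-\eps)\varrho_b)\to1$ in probability. Hence $\delta^{\rm raw}/\varrho_b\to2$. All the assertions now follow from $\hat\delta/\varrho_n\to1$ and $h_n/\varrho_n\to1$.
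\end{proof}

\end{document}
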